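\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hL}{\hat{\Lambda}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Quickest Change Detection with Controlled Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quickest change detection with controlled sensing, an observer chooses how each observation is taken and must react quickly to a change in distribution whose time and parameter are unknown. Veeravalli, Fellouris and Moustakides showed that their Windowed Chernoff-CuSum (WCC) procedure minimizes Lorden's delay to first order as the mean time to false alarm grows. We give a short, self-contained proof of this theorem. The lower bound follows from Jensen's inequality and a geometric sum over the change-points. The upper bound follows by clipping the increments of the statistic and counting the steps lost to exploration or to a wrong estimate. Both bounds are non-asymptotic, and neither needs second moments, a maximal inequality, or an overshoot estimate. We also make explicit two conditions that the original proof uses but its statement omits, and we show by examples that the theorem can fail without either one.
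\end{abstract}

\section{Introduction}\label{sec:intro}

Quickest change detection (QCD) asks how soon a change in the distribution of a data stream can be noticed when false alarms must be rare. For known distributions, the CuSum rule of Page \cite{page} is asymptotically optimal under the criterion of Lorden \cite{lorden71}. With \emph{controlled sensing}, the observer also selects an action before each observation, as in Chernoff's sequential design of experiments \cite{chernoff}. A version with finitely many actions and post-change parameters was studied by Gopalan, Lakshminarayanan and Saligrama \cite{gopalan}.

Veeravalli, Fellouris and Moustakides \cite{vfm} treated this version under Lorden's criterion. Their WCC procedure joins Chernoff's rule for choosing actions to the window-limited CuSum statistic of \cite{xmx}. Their main theorem says that, for every post-change parameter $\theta$, both the delay of WCC and the smallest possible delay are asymptotic to $(\log\gamma)/I^\theta$. Here $\gamma$ is the required mean time to false alarm, and $I^\theta$ is the largest Kullback-Leibler (KL) divergence that an action can provide.

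The lower bound in \cite{vfm} rests on a theorem of Lai \cite{lai}, whose hypothesis is checked with a maximal inequality. The upper bound takes most of the work. It first reduces the problem to a change at time $1$. It then applies a hitting-time bound \cite[Proposition~1]{vfm}, which extends a result of Lalley and Lorden \cite{lalley} and controls the overshoot through ladder variables and the method of \cite{lorden70}.\footnote{Statement numbers and our comments on \cite{vfm} refer to its arXiv version of October 2023.} Recent analyses of related procedures \cite{huang,xiecardone} take the same route and invoke the same proposition.

Our proof needs none of these steps. For the lower bound, we add a small constant to each log-likelihood ratio. A change of measure turns this constant into a geometric discount, so that the inequalities for the different change-points can be summed. For the upper bound, we clip the increments at the window length. The overshoot is then at most one window length, a loss that the procedure incurs anyway. It remains to count the steps with a suboptimal drift, and this can be done directly at any change-point.

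The ingredients are classical. Combining Jensen's inequality with Wald's identity is Wald's method for bounding the sample size of a sequential test \cite{wald}, and Lorden's original converse \cite{lorden71} builds on that bound. Summation over change-points appears in \cite{moustakides,polunchenko}, and related converses under other false alarm criteria appear in \cite{yakir,lobloch}. We have not seen the discounted form used here for the mean time to false alarm. Truncation is the usual device in the proof of the elementary renewal theorem. Both truncation and a shift of time by one window occur in \cite[Proposition~1(i)]{vfm}, where they serve to show that the delay is finite. Our observation is that they already yield the sharp constant. Our Lemmas~\ref{lem:fa} and~\ref{lem:mle} condense the arguments of \cite[Lemmas~1 and~3]{vfm}, and we prove them in full.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:wcc} proves that WCC attains it. Section~\ref{sec:ex} shows that two conditions used implicitly in \cite{vfm}, which we describe in Remark~\ref{rem:compare}, cannot simply be dropped.

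\section{Problem formulation}\label{sec:form}

Let $\bA$ be a finite set of actions, $\Theta$ a finite set of post-change parameters, and $\theta_0\notin\Theta$ the pre-change parameter. For $a\in\bA$ and $u\in\Theta\cup\{\theta_0\}$, let $f_a^u$ be a density with respect to a measure $\lambda$. The observations $X_1,X_2,\ldots$ and the randomization variables $U_0,U_1,\ldots$ generate the $\sigma$-algebras
\[
\cF_0:=\sigma(U_0),\qquad \cG_n:=\sigma(\cF_{n-1},X_n),\qquad \cF_n:=\sigma(\cG_n,U_n),\qquad n\ge1.
\]
Each $U_n$ is uniform on $[0,1]$ and, for $n\geq 1$, independent of $\cG_n$.

A \emph{procedure} $(A,T)$ consists of $\cF_{n-1}$-measurable actions $A_n\in\bA$ and an $\{\cF_n\}$-stopping time $T\ge1$. Under $\Pro_\nu^\theta$, the conditional density of $X_n$ given $\cF_{n-1}$ is $f_{A_n}^{\theta_0}$ for $n<\nu$ and $f_{A_n}^\theta$ for $n\ge\nu$. Under $\Pro_\infty$ it is always $f_{A_n}^{\theta_0}$. We suppress the dependence of these measures on $A$.

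\smallskip
\noindent\textbf{False Alarm Measure.} For $\gamma>1$, let $\cC_\gamma$ be the class of procedures with $\Exp_\infty[T]\ge\gamma$.

\smallskip
\noindent\textbf{Delay Measure.} Lorden's delay is\footnote{In \cite{vfm}, the variable $U_0$ that randomizes $A_1$ is left out of the filtration. Our results hold under that convention too: the lower bound conditions only on $\{T\ge\nu\}$, and the upper bound passes to smaller $\sigma$-algebras.}
\[
\cJ_\theta(A,T):=\sup_{\nu\ge1}\,\esssup\,\Exp_\nu^\theta\big[(T-\nu+1)^+\,\big|\,\cF_{\nu-1}\big].
\]

\noindent\textbf{Optimization Problem.} We seek one procedure in $\cC_\gamma$ whose delay, for every $\theta\in\Theta$, is asymptotic to $\inf_{\cC_\gamma}\cJ_\theta$ as $\gamma\to\infty$.

\smallskip
Write $D(\cdot\|\cdot)$ for the KL divergence. For $u,\theta\in\Theta$, set
\[
\ell_a^u:=\log\frac{f_a^u}{f_a^{\theta_0}},\qquad
\Lambda_n^u:=\ell_{A_n}^u(X_n),\qquad
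I_a^\theta:=D(f_a^\theta\|f_a^{\theta_0}),\qquad
I^\theta:=\max_{a\in\bA}I_a^\theta .
\]
The following assumptions are in force throughout. Both are implied by those of \cite{vfm}.

\begin{assumption}\label{ass:kl}
For each $\theta\in\Theta$, we have $0<I^\theta<\infty$.
\end{assumption}

\begin{assumption}\label{ass:id}
For distinct $\theta,u\in\Theta$, some action $a$ satisfies $D(f_a^\theta\|f_a^u)>0$.
\end{assumption}

For any densities $f,g$ we have $\int(\log(f/g))^-f\,d\lambda\le\int g\,d\lambda=1$. Thus $\log(f/g)$ is integrable under $f$ whenever $D(f\|g)<\infty$. In particular, $\ell_a^\theta$ is integrable under $f_a^\theta$. By the Cauchy-Schwarz inequality, $\int\sqrt{fg}\,d\lambda\le1$, with equality only if $f=g$ a.e. Hence Assumption~\ref{ass:id} gives
\begin{equation}\label{eq:rho}
\rho:=\max_{\theta,u\in\Theta,\ u\ne\theta}\ \frac1{|\bA|}\sum_{a\in\bA}\int\sqrt{f_a^\theta f_a^u}\,d\lambda<1,
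\end{equation}
where $\rho:=0$ if $|\Theta|=1$.

\smallskip
\noindent\textbf{Notation:} We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $x\wedge y=\min\{x,y\}$. The symbol $\bI$ denotes an indicator, and $x\sim y$ means $x/y\to1$.

\section{Universal lower bound}\label{sec:lb}

\begin{theorem}\label{th:lb}
For every procedure $(A,T)$, every $\theta\in\Theta$ and every $\epsilon>0$,
\begin{equation}\label{eq:lb}
\epsilon\,\Exp_\infty[T]\le\exp\big\{(I^\theta+\epsilon)\,\cJ_\theta(A,T)\big\}.
\end{equation}
In particular, the choice $\epsilon=1/\log\gamma$ gives
\[
\inf_{(A,T)\in\cC_\gamma}\cJ_\theta(A,T)\ge\frac{\log\gamma-\log\log\gamma}{I^\theta+1/\log\gamma}\sim\frac{\log\gamma}{I^\theta}\qquad\text{as }\gamma\to\infty.
\]
\end{theorem}

\begin{proof}
We may assume that $J:=\cJ_\theta(A,T)$ is finite. Fix $\nu$ with $\Pro_\infty(T\ge\nu)>0$. This probability equals $\Pro_\nu^\theta(T\ge\nu)$, since the two measures agree on $\cF_{\nu-1}$. Under $\Pro_\nu^\theta$ the time $T$ is a.s.\ finite, and we set
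\[
Z:=\sum_{n=\nu}^T(\Lambda_n^\theta+\epsilon).
\]
Since $\{T\ge n\}\in\cF_{n-1}$,
\[
\Exp_\nu^\theta[Z\mid T\ge\nu]
=\sum_{n\ge\nu}\Exp_\nu^\theta\big[(I_{A_n}^\theta+\epsilon)\,\bI\{T\ge n\}\,\big|\,T\ge\nu\big]
\le(I^\theta+\epsilon)J.
\]
Fubini's theorem applies here because $J<\infty$ and $\max_a\int|\ell_a^\theta|f_a^\theta\,d\lambda<\infty$. On $\cF_n$, the density of $\Pro_\nu^\theta$ with respect to $\Pro_\infty$ is $\exp(\Lambda_\nu^\theta+\dots+\Lambda_n^\theta)$. Jensen's inequality, followed by a change of measure on each event $\{T=n\}$, therefore gives
\[
e^{-(I^\theta+\epsilon)J}\,\Pro_\infty(T\ge\nu)
\le\Exp_\nu^\theta\big[e^{-Z}\,\bI\{T\ge\nu\}\big]
\le\sum_{n\ge\nu}e^{-\epsilon(n-\nu+1)}\,\Pro_\infty(T=n).
\]
Now sum over $\nu$. The left side sums to $e^{-(I^\theta+\epsilon)J}\,\Exp_\infty[T]$. The right side sums to at most $\sum_{k\ge1}e^{-\epsilon k}\le1/\epsilon$.
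\end{proof}

\section{The Windowed Chernoff-CuSum Procedure}\label{sec:wcc}

We recall the procedure of \cite{vfm}. Fix a threshold $b>0$, a window length $w$, and a deterministic set $\cN\subseteq\{w+1,w+2,\ldots\}$. Call $1,\ldots,w$ and the elements of $\cN$ \emph{exploration times}. We require, for some integers $1\le r\le q<w$, that
\begin{equation}\label{eq:schedule}
\begin{gathered}
\text{any $w$ consecutive times include at least $r$ exploration times}\\
\text{and at most $q$ elements of $\cN$.}
\end{gathered}
\end{equation}
For example, \eqref{eq:schedule} holds with $r=q$ if $\cN$ consists of the last $q$ times of each block $\{kw+1,\ldots,(k+1)w\}$, $k\ge1$.

For $n>w$, the parameter is estimated by
\[
\hth_n\in\arg\max_{u\in\Theta}\prod_{m=n-w}^{n-1}f_{A_m}^u(X_m).
\]
At an exploration time $n$, the action $A_n^*$ is a function of $U_{n-1}$ that is uniformly distributed on $\bA$. At any other time, $A_n^*$ maximizes $I_a^{\hth_n}$ over $a\in\bA$. Ties in both maximizations may be broken in any $\cF_{n-1}$-measurable way. With $\hL_n:=\Lambda_n^{\hth_n}$, which may equal $-\infty$, the statistic and the stopping time are
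\[
W_w:=0,\qquad W_n:=W_{n-1}^++\hL_n\quad(n>w),\qquad T_b:=\inf\{n>w:W_n\ge b\}.
\]
The WCC procedure is $(A^*,T_b)$, and the policy is $A=A^*$ from now on. We first bound its mean time to false alarm.

\begin{lemma}\label{lem:fa}
$\Exp_\infty[T_b]\ge e^b$.
\end{lemma}

\begin{proof}
We have $e^{W_n}\le(e^{W_{n-1}}+1)\,e^{\hL_n}$. Also $\Exp_\infty[e^{\hL_n}\mid\cF_{n-1}]\le1$, since $A_n$ and $\hth_n$ are $\cF_{n-1}$-measurable. Thus $\{e^{W_n}-n:n\ge w\}$ is a $\Pro_\infty$-supermartingale that starts at $1-w\le0$. Stopping it at $T_b\wedge m$, where $m>w$, gives
\[
e^b\,\Pro_\infty(T_b\le m)\le\Exp_\infty\big[e^{W_{T_b\wedge m}}\big]\le\Exp_\infty[T_b].
\]
If the right side is finite, the left side tends to $e^b$ as $m\to\infty$.
\end{proof}

Next we show that an estimate computed from a future window is rarely wrong, whatever the past.

\begin{lemma}\label{lem:mle}
For $\theta\in\Theta$ and $n\ge\nu\ge1$,
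\[
\Pro_\nu^\theta\big(\hth_{n+w+1}\ne\theta\,\big|\,\cF_{n-1}\big)\le|\Theta|\,\rho^r.
\]
\end{lemma}

\begin{proof}
Fix $u\in\Theta\setminus\{\theta\}$. For $m>n$, the variable $\xi_m:=\big(f_{A_m}^u(X_m)/f_{A_m}^\theta(X_m)\big)^{1/2}$ is $\cG_m$-measurable. Conditioning first on $\cF_{m-1}$, we get
\[
\Exp_\nu^\theta[\xi_m\mid\cG_{m-1}]=\sum_{a\in\bA}\Pro_\nu^\theta(A_m=a\mid\cG_{m-1})\int\sqrt{f_a^\theta f_a^u}\,d\lambda .
\]
This is at most $1$, and by \eqref{eq:rho} it is at most $\rho$ when $m$ is an exploration time. By \eqref{eq:schedule} and successive conditioning, the product $\xi_{n+1}\cdots\xi_{n+w}$ has mean at most $\rho^r$ given $\cG_n$, and hence given $\cF_{n-1}$. The product is at least $1$ when $\hth_{n+w+1}=u$. Apply Markov's inequality and sum over $u$.
\end{proof}

We can now bound the delay. For a given $\theta\in\Theta$, put
\[
\eta:=\max_{a\in\bA}\int(\ell_a^\theta-w)^+f_a^\theta\,d\lambda,\qquad
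\kappa:=b\wedge\max_{a\in\bA,\,u\in\Theta}\int(\ell_a^u)^-f_a^\theta\,d\lambda,
\]
and
\begin{equation}\label{eq:mu}
\mu:=I^\theta-\eta-I^\theta\,\frac qw-(I^\theta+\kappa)\,|\Theta|\,\rho^r .
\end{equation}
The three terms subtracted from $I^\theta$ are the costs of clipping, of exploration, and of estimation errors.

\begin{theorem}\label{th:ub}
If $\mu>0$, then for all $t\ge\nu\ge1$,
\begin{equation}\label{eq:ub}
\Exp_\nu^\theta\big[(T_b-t+1)^+\,\big|\,\cF_{t-1}\big]\le\frac{b+w+(w+1)I^\theta}{\mu}\qquad\text{a.s.}
\end{equation}
In particular, taking $t=\nu$, the right side is an upper bound on $\cJ_\theta(A^*,T_b)$.
\end{theorem}

\begin{proof}
Write $\Exp$ for $\Exp_\nu^\theta[\,\cdot\mid\cF_{t-1}]$. Fix a positive integer $m$, and set
\[
\tau:=T_b\wedge m,\qquad \Delta:=(\tau-t+1)^+,\qquad H:=\{n:t+w<n\le\tau\}.
\]
Let $Y_n:=\max\{\hL_n\wedge w,\,-b\}$ be the increment clipped to $[-b,w]$. For $w<n\le T_b$ we have $W_{n-1}^+<b$, and so
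\[
W_n^+-W_{n-1}^+=\max\{\hL_n,\,-W_{n-1}^+\}\ge Y_n .
\]
If $H$ is not empty, the $Y_n$ with $n\in H\setminus\{\tau\}$ therefore add up to at most $W_{\tau-1}^+<b$, while $Y_\tau\le w$. Hence, in all cases,
\begin{equation}\label{eq:path}
\sum_{n\in H}Y_n\le b+w .
\end{equation}

Let $n>t+w$. If $\hth_n=\theta$, the mean of $Y_n$ given $\cF_{n-1}$ is at least $I_{A_n}^\theta-\eta$, where $I_{A_n}^\theta$ is nonnegative and equals $I^\theta$ for $n\notin\cN$. If $\hth_n\ne\theta$, this mean is at least $-\kappa$. Thus
\begin{equation}\label{eq:drift}
\Exp_\nu^\theta[Y_n\mid\cF_{n-1}]\ge I^\theta-\eta-I^\theta\,\bI\{n\in\cN\}-(I^\theta+\kappa)\,\bI\{\hth_n\ne\theta\}.
\end{equation}

We count how often each term of \eqref{eq:drift} occurs in $H$. The set $H$ is an interval of $(\Delta-w-1)^+$ times, so \eqref{eq:schedule} gives
\[
|H\cap\cN|\le q\,\big\lceil|H|/w\big\rceil\le q\Delta/w .
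\]
Every element of $H$ has the form $n+w+1$ with $t\le n\le\tau$. Since $\{\tau\ge n\}\in\cF_{n-1}$, Lemma~\ref{lem:mle} gives
\[
\Exp\Big[\sum_{n\in H}\bI\{\hth_n\ne\theta\}\Big]
\le\sum_{n\ge t}\Exp\big[\bI\{\tau\ge n\}\,\bI\{\hth_{n+w+1}\ne\theta\}\big]
\le|\Theta|\,\rho^r\,\Exp[\Delta].
\]

Now take expectations in \eqref{eq:path}. The sum has at most $m$ bounded terms, and $\{n\in H\}\in\cF_{n-1}$, so each $Y_n$ may be replaced by its mean given $\cF_{n-1}$. By \eqref{eq:drift}, the counts above, and $I^\theta-\eta\ge\mu>0$,
\begin{align*}
b+w&\ge(I^\theta-\eta)\big(\Exp[\Delta]-w-1\big)-I^\theta\,\frac qw\,\Exp[\Delta]-(I^\theta+\kappa)\,|\Theta|\,\rho^r\,\Exp[\Delta]\\
&\ge\mu\,\Exp[\Delta]-(w+1)I^\theta .
\end{align*}
Letting $m\to\infty$ proves \eqref{eq:ub} by monotone convergence.
\end{proof}

The optimality of WCC follows.

\begin{corollary}\label{cor:main}
Let $b=\log\gamma$. Then $(A^*,T_b)\in\cC_\gamma$. Let $\gamma\to\infty$ with $r\to\infty$, $q=o(w)$ and $w=o(\log\gamma)$. Fix $\theta\in\Theta$, and suppose that at least one of the following holds:
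\begin{itemize}
\item[(a)] $D(f_a^\theta\|f_a^u)<\infty$ for all $a\in\bA$ and $u\in\Theta$;
\item[(b)] $\rho^r\log\gamma\to0$.
\end{itemize}
Then
\[
\cJ_\theta(A^*,T_b)\sim\inf_{(A,T)\in\cC_\gamma}\cJ_\theta(A,T)\sim\frac{\log\gamma}{I^\theta}.
\]
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:fa}. Since $w>r\to\infty$, dominated convergence gives $\eta\to0$. Under (a), each $\ell_a^u=\ell_a^\theta-\log(f_a^\theta/f_a^u)$ is integrable under $f_a^\theta$, so $\kappa$ stays bounded. Under (b), we use $\kappa\le\log\gamma$. In both cases $\kappa\rho^r\to0$, and so $\mu\to I^\theta$. Theorem~\ref{th:ub} now gives $\cJ_\theta(A^*,T_b)\le(1+o(1))(\log\gamma)/I^\theta$, and Theorem~\ref{th:lb} gives the matching lower bound.
\end{proof}

\begin{remark}\label{rem:compare}
Case (a) with $r=q$ contains the main theorem of \cite{vfm}, which is Corollary~1 there, over its whole range $q\to\infty$, $q=o(w)$, $w=o(\log\gamma)$. The bound conditional on the first $w$ actions \cite[Theorem~2]{vfm} follows from \eqref{eq:ub} with $\nu=1$ and $t=w+1$. Two of our conditions are absent from the statements in \cite{vfm} but are used in the proofs.
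\begin{itemize}
\item[(i)] The set $\cN$ is described there as having \emph{at most} $q$ elements per window. The last inequality in the proof of \cite[Lemma~3]{vfm} needs \emph{at least} $q$, which corresponds to $r=q$ in \eqref{eq:schedule}.
\item[(ii)] The constants $K_a^\theta$ of \cite[Lemma~4]{vfm} are all finite exactly when (a) holds. The application of \cite[Proposition~1]{vfm} also needs second moments of $\hL_n$, which we do not use.
\end{itemize}
Case (b) places no further condition on the densities. It holds, for example, when $r=q=\lceil(\log\gamma)^{1/3}\rceil$ and $w=\lceil(\log\gamma)^{2/3}\rceil$. With this tuning, WCC is asymptotically optimal in every model allowed by the stated assumptions of \cite{vfm}.
\end{remark}

\section{Examples}\label{sec:ex}

The examples below play no part in the proof. Each satisfies the assumptions of \cite{vfm} as literally stated, violates one of the two conditions in Remark~\ref{rem:compare}, and has a suboptimal delay. In both, $\bA=\Theta=\{1,2\}$ and the true parameter is $\theta=1$.

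\begin{example}[No exploration after time $w$]
Let the observations be Gaussian with unit variance. Let the means under the two actions be $(0,0)$ before the change, $(1,2)$ under parameter $1$, and $(1,0)$ under parameter $2$. Then $I^1=2$. Take $\cN=\emptyset$, and break likelihood ties in favor of parameter $2$.

With positive probability, the first $w$ actions all equal $1$. On this event the two likelihoods stay tied, so $\hth_n=2$ and $A_n^*=1$ for all $n>w$. If $\nu=w+1$, the increments are then independent $N(1/2,1)$ variables, whose positive parts have mean less than $1$. These positive parts must add up to at least $b$ by time $T_b$. Wald's identity gives $\cJ_1(A^*,T_b)\ge b$, which is twice $b/I^1$.
\end{example}

\begin{example}[An infinite divergence]
Under either action, let $f^{\theta_0}$ be uniform on $\{0,1,2\}$, let $f^1$ be uniform on $\{0,1\}$, and let $f^2$ be the point mass at $0$. Then $D(f^1\|f^2)=\infty$. Take $\nu=1$, $w=\lfloor\frac12\log_2b\rfloor$ and $r=q=\lfloor\sqrt w\rfloor$.

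After $w$ consecutive zeros the estimate is $2$. If the next observation is a one, the increment is $-\infty$ and $W^+$ returns to $0$. All increments are at most $\log3<2$. An alarm at time $n$ thus requires $n>b/2$, and it requires that this pattern of length $w+1$ be absent from the last $\lfloor b/2\rfloor$ observations. Splitting these observations into disjoint blocks gives, for some $c>0$, all large $b$, and every $n$,
\[
\Pro_1^1(T_b=n)\le\big(1-2^{-w-1}\big)^{\lfloor b/(2w+2)\rfloor}\le\exp\big(-c\sqrt b/\log b\big).
\]
Hence $\Pro_1^1(T_b\le b^2)\to0$, and $\cJ_1(A^*,T_b)\ge(1-o(1))\,b^2$.
\end{example}

\section{Conclusions}\label{sec:concl}

The first-order optimality of WCC follows from the two explicit inequalities \eqref{eq:lb} and \eqref{eq:ub}. Each is proved by adding up conditional means until the stopping time, and each needs only first moments. The proof of \eqref{eq:lb} uses the delay only through $\Exp_\nu^\theta[T-\nu+1\mid T\ge\nu]$, so Corollary~\ref{cor:main} also holds under Pollak's criterion \cite{pollak}. The two bounds do not match beyond the first order, and they leave the second-order term of the optimal delay undetermined.

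\end{document}
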